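# Sharp Average-Age Thresholds for the Stability of Stochastic Approximations with Unbounded Information Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redder, Ramaswamy and Karl showed that stochastic approximations (SAs) affected by Age of Information Processes (AoIPs) are stable if the age, measured in accumulated stepsize, tends to zero. We determine how large this age may be *on average* when it does not tend to zero. For an $L$-Lipschitz, $\mu$-dissipative drift evaluated at an aged iterate, the threshold is exactly $\mu/L^2$, however high the peaks of the age are. With a constant stepsize, the corresponding threshold is exact for every individual stationary ergodic AoIP. For each stable linear drift we also find the critical $p$-th moment of the age for all $p\in(0,1]$. If $D$ agents see pairwise different ages, the threshold drops by a factor of order $D$. The main tool is a sharp, dimension-free Gronwall-type inequality that rests on the unit growth of AoIPs and fails without it. We give applications to gradient descent and to heavy-ball momentum.

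## I. Introduction

Stochastic approximation goes back to Robbins and Monro [1]. When it runs over a network, the drift is evaluated at outdated iterates. The basic example is the iteration in $\mathbb R^d$

$$x_{n+1}=x_n+a(n)\big[h(x_{n-\tau(n)})+M_{n+1}\big],\qquad n\ge0,\tag{1}$$

where

1. $\tau(n)$ is the age of the newest iterate available at time $n$,
2. $h$ is the drift and $M_{n+1}$ is martingale difference noise,
3. $a(n)>0$ is the stepsize.

Redder, Ramaswamy and Karl [2] singled out the *unit growth* property $\tau(n+1)\le\tau(n)+1$ of such ages and called them AoIPs. They extended the Borkar–Meyn stability theorem [3] to (1) and its distributed version, under moment and stepsize conditions that force

$$\delta(n):=\sum_{k=n-\tau(n)}^{n-1}a(k)\longrightarrow0 .$$

This fails for constant stepsizes, and it fails whenever updates are withheld for long enough to matter. Moreover, networks are usually designed to control the time average of the age [4], which leaves its peaks free. *What does the average age alone say about stability?*

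For general delays it says very little. An average delay below two steps can make gradient descent diverge at arbitrarily small stepsizes (Example 1). We show that under unit growth the average gives an exact criterion.

### A. Main Contribution

Let $h$ be $L$-Lipschitz and dissipative with constant $\mu$. Theorem 1 shows that (1) is stable if the long-run average of $\delta(n)$ is below $\mu/L^2$. This cannot be improved for any pair $(\mu,L)$.

For a constant stepsize $a$, no noise and time-average age $\bar\tau$, the convergence condition becomes

$$(2\bar\tau+1)\,a<2\mu/L^2 .\tag{2}$$

This is the classical condition for the undelayed iteration, with the stepsize multiplied by $2\bar\tau+1$. By Theorem 2, it is the exact condition on the ratio $\mu/L^2$ for *every* stationary ergodic AoIP. Two results underlie these statements.

1. Lemma 1 is a Gronwall-type inequality for non-commuting matrices. Its exponent is linear in the age, its constant is optimal, and it needs no smallness assumption.
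2. Lemma 2 shows that a linear iteration with an AoIP equals an undelayed iteration with other nonnegative stepsizes, whose moments are controlled by the moments of the age.

### B. Further Results

The moments of order $p\le1$ are central in [2]. Theorem 3 gives the exact critical value of each of them for every stable linear drift. Theorem 4 treats the model of [2] with $D$ agents and ages $\tau_{ij}$, where the threshold has order $\mu/(DL^2)$. There we determine the order in $D$ but not the constant. Theorem 5 shows that, for linear drifts, momentum $\beta$ adds $\beta/(1-\beta)$ to the average age.

### C. Related Work

Stability of SA was proved for bounded delays in [5] and for $\delta(n)\to0$ in [2]. Stochastic gradient descent with unbounded deterministic delays and suitably fast-decaying stepsizes was analyzed in [6].

The classical sharp result for non-vanishing delays concerns their supremum: $\dot x(t)=-Lx(t-\tau(t))$ is asymptotically stable if $L\sup\tau<3/2$ [7], [8]. Our results give an analogue for the average age, with constant $1$. Perturbative sufficient conditions for time-varying delays, some in averaged form, appear in [9], [10].

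For smooth objectives, Sun, Hannah and Yin [11] prove convergence under $aL(2\tau_{\max}+1)<2$, and they use higher moments for unbounded delays. Koloskova, Stich and Jaggi [12] obtain a dependence on the geometric mean of the maximal delay and the concurrency. Rates in terms of the average delay or the number of workers are known for bounded gradients, and for algorithms that discard or down-weight stale gradients [12]–[14]. The recent work [15] obtains delay-independent stepsizes from a bound on the number of pending updates. For an AoIP that number is at least the peak age, so such bounds do not yield (2). Our iteration is unmodified, and its drift is unbounded.

### D. Methods

The proof of Lemma 1 adapts the weight shifting of Motzkin and Straus [16] and ends with the classical determinant bound of Hadamard and Carleman. The real-rootedness in Lemma 2 is not new as a statement about polynomials. It is a case of the Chudnovsky–Seymour theorem on claw-free graphs [17], in Engström's weighted form [18]. We derive it from total nonnegativity [19], which also covers momentum. To treat the noise, we borrow from [2] the idea of scaling by a running maximum and applying Kronecker's lemma.

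## II. Problem Setup and Main Results

Norms are Euclidean, and matrices carry the operator norm. Put $t(n):=\sum_{k<n}a(k)$ and $S_n:=1+\max_{k\le n}\|x_k\|$.

**Assumption 1.** The drift $h$ is $L$-Lipschitz and $\limsup_{\|x\|\to\infty}\langle h(x),x\rangle/\|x\|^2\le-\mu$ for some $\mu>0$.

Every scaling limit $h_\infty$ of $h(cx)/c$ then satisfies $\langle h_\infty(x),x\rangle\le-\mu\|x\|^2$. Assumption 1 is thus a quantitative special case of the subsequential scaling condition in [2]. For convergence we use its global form: for some $x^*$,

$$h(x^*)=0,\qquad\langle h(x),x-x^*\rangle\le-\mu\|x-x^*\|^2\quad\text{for all }x.\tag{3}$$

**Assumption 2.** The iterates, ages and noise are adapted to a filtration $(\mathcal F_n)$, with $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K^2S_n^2$ for a constant $K$.

**Assumption 3.** $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.

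### A. Age of Information Processes

**Definition 1** (cf. [2]). An *AoIP* is a process $\tau(n)\in\{0,\dots,n\}$ with $\tau(n+1)\le\tau(n)+1$. Equivalently, the time stamp $\sigma(n):=n-\tau(n)$ is nondecreasing.

Thus $\delta(n)=t(n)-t(\sigma(n))$.

**Definition 2.** For $p\in(0,1]$, define pathwise

$$\bar\delta_p:=\inf\Big\{\theta\ge0:\ \sup_{m<n}\sum_{k=m}^{n-1}a(k)\big(\delta(k)^p-\theta\big)<\infty\Big\},\qquad\bar\tau:=\limsup_{n\to\infty}\frac1n\sum_{k<n}\tau(k).$$

So $\bar\delta_p$ is the upper average of $\delta^p$ over long windows. Under the hypotheses of [2] it is zero.

### B. Main Results

**Theorem 1 (Average-age stability theorem).** *Let $\tau$ be an AoIP and let Assumptions 1–3 hold. Then iteration (1) satisfies $\sup_n\|x_n\|<\infty$ almost surely on the event $\{\bar\delta_1<\mu/L^2\}$.*

**Corollary 1.** *If (3) also holds, then $x_n\to x^*$ almost surely on this event.*

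**Theorem 2 (Constant stepsize).** *Let $a(n)\equiv a$ and $M_n\equiv0$.*

*(a) If $h$ is $L$-Lipschitz and satisfies (3), then for every AoIP and every $n$,*

$$\|x_n-x^*\|\le\|x_0-x^*\|\exp\Big(-a\mu n+a^2L^2\sum_{k<n}\big(\tau(k)+\tfrac12\big)\Big).$$

*In particular, (2) implies geometric convergence.*

*(b) Let $\pi$ be a probability law on $\{0,1,\dots\}$ with mean $\bar\pi\le\infty$, and let $0<c<a(\bar\pi+\frac12)$. There is a linear drift on $\mathbb R^2$ as in (a), with $\mu/L^2=c$, such that $\|x_n\|\to\infty$ exponentially for every $x_0\ne0$ and every AoIP path whose empirical distribution converges to $\pi$.*

For a stationary ergodic age with marginal $\pi$, truncated to $\min(\tau(n),n)$, the ergodic theorem shows that (b) applies almost surely and that $\bar\tau=\bar\pi$. Hence the critical ratio $\mu/L^2$ depends on such a process only through its mean.

Now let $A$ be a matrix whose eigenvalues have positive real parts. For $\operatorname{Re}\lambda>0$ and $p\in(0,1]$, set

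$$g_\lambda(\gamma):=\log|1-\gamma\lambda|+\gamma\operatorname{Re}\lambda,\qquad\kappa_p(\lambda):=(1+p)\sup_{\gamma>0}\frac{g_\lambda(\gamma)}{\gamma^{1+p}},\qquad\theta_p(A):=\min_{\lambda\in\operatorname{spec}A}\frac{\operatorname{Re}\lambda}{\kappa_p(\lambda)}.$$

**Theorem 3 (Critical moments).** *Let $h(x)=-A(x-x^*)$ and let Assumptions 2 and 3 hold.*

*(a) For every AoIP, $x_n\to x^*$ almost surely on $\{\bar\delta_p<\theta_p(A)\}$.*

*(b) For every $\theta>\theta_p(A)$ there is a deterministic AoIP with $\bar\delta_p<\theta$ for which the noise-free iteration is unbounded for almost every $x_0$.*

*Moreover, $\theta_1(A)=\min_{\lambda\in\operatorname{spec}A}\operatorname{Re}(1/\lambda)$.*

Let $A$ be multiplication by $\mu+i\sqrt{L^2-\mu^2}$ on $\mathbb C=\mathbb R^2$. Then $\theta_1(A)=\mu/L^2$, so Theorem 1 is sharp for all $0<\mu\le L$.

The distributed iteration of [2] on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_D}$ is

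$$x^i_{n+1}=x^i_n+a(n)\big[h^i(x^1_{n-\tau_{i1}(n)},\dots,x^D_{n-\tau_{iD}(n)})+M^i_{n+1}\big],\qquad1\le i\le D,\tag{4}$$

with AoIPs $\tau_{ij}$. For (4), the quantities $\sigma$, $\delta$ and $\bar\delta_1$ refer to the AoIP $\tau:=\max_{i,j}\tau_{ij}$.

**Theorem 4 (Pairwise ages).**

*(a) Theorem 1 and Corollary 1 hold for (4) on the event $\{\bar\delta_1<\mu/(9DL^2)\}$.*

*(b) Let $0<\mu<L$ and let Assumption 3 hold. For every sufficiently large prime $D\equiv3\pmod4$, there are a linear $L$-Lipschitz drift satisfying (3) and deterministic AoIPs with $\bar\delta_1\le25\mu/(D(L^2-\mu^2))$ for which the noise-free iteration (4) has an unbounded solution.*

The next two lemmas are deterministic and of independent interest. Write $\nu(B):=\max_{\|u\|=1}\langle Bu,u\rangle$.

**Lemma 1 (Gronwall-type inequality).** *Let $\sigma$ be the time stamps of an AoIP. Let $B_n$ be real $d\times d$ matrices and $y_{n+1}=y_n+B_ny_{\sigma(n)}$. Then $\|y_N\|\le e^{\mathcal E}\|y_0\|$, where*

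$$\mathcal E:=\sum_{n<N}\Big[\nu(B_n)+\|B_n\|\Big(\tfrac12\|B_n\|+\sum_{k=\sigma(n)}^{n-1}\|B_k\|\Big)\Big].$$

**Lemma 2 (Effective stepsizes).** *For an AoIP, let $P_0=1$ and $P_{n+1}(z)=P_n(z)-a(n)zP_{\sigma(n)}(z)$. For each $N$ there are $\gamma_1,\dots,\gamma_N\ge0$ such that $P_N(z)=\prod_i(1-\gamma_iz)$, $\sum_i\gamma_i=t(N)$, and*

$$\sum_i\gamma_i^{1+p}\le\sum_{n<N}\big[(\delta(n)+a(n))^{1+p}-\delta(n)^{1+p}\big],\qquad0<p\le1,\tag{5}$$

*with equality for $p=1$. Moreover, for $s>0$,*

$$\frac{P_{n+1}(-s)}{P_n(-s)}\ge1+\frac{sa(n)}{1+s\delta(n)}.\tag{6}$$

Lemma 2 is proved in Appendix B.

### C. Stability Analysis Outline

We first prove Lemma 1 by reducing an arbitrary AoIP to a delay of one step, and an arbitrary dimension to the plane. Next, we subtract a filtered noise sequence, which leaves a deterministic recursion with an input that is bounded up to $o(S_n)$. Lemma 1, or Lemma 2 for linear drifts, shows that this recursion forgets its input exponentially fast. This is incompatible with $S_n\to\infty$. For pairwise ages, a Lyapunov functional replaces Lemma 1.

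## III. Stability Analysis

### A. Proof of the Gronwall-type inequality

Say that steps $k\le n$ *overlap*, written $k\sim n$ or $n\sim k$, if $\sigma(n)\le k$. With $\ell_n:=\|B_n\|$,

$$\mathcal E=\sum_n\nu(B_n)+\frac12\sum_{(k,n):\,k\sim n}\ell_k\ell_n ,$$

where the last sum runs over ordered pairs and includes $k=n$. Iterating $y_N=y_0+\sum_{n<N}B_ny_{\sigma(n)}$ gives

$$y_N=\sum B_{n_r}\cdots B_{n_1}y_0 .\tag{7}$$

This sum runs over all $r\ge0$ and all $n_1<\dots<n_r<N$ with $n_j<\sigma(n_{j+1})$. In particular, no term contains two distinct overlapping steps.

*Step 1: Removing triangles.* Call a step $n$ *active* if $B_n\ne0$. Suppose that $\mathcal T$ is a set of three active steps that overlap pairwise. Choose $c\in\mathbb R^{\mathcal T}\setminus\{0\}$ that solves the two linear equations

$$\sum_{n\in\mathcal T}c_n=0,\qquad\sum_{n\in\mathcal T}c_n\Big(\frac{\nu(B_n)}{\ell_n}+\sum_{k\sim n}\ell_k\Big)=0 .$$

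Replace $B_n$ by $(1+sc_n/\ell_n)B_n$ for $n\in\mathcal T$. Since $c$ has entries of both signs, the three factors are nonnegative exactly for $s$ in a compact interval around $0$.

On this interval $\mathcal E$ is constant. Its linear term in $s$ vanishes by the second equation, and its quadratic term is $\frac12s^2(\sum c_n)^2=0$. By (7), $y_N$ is affine in $s$, so $\|y_N\|$ attains its maximum at an endpoint. There, one of the three steps is inactive. After finitely many repetitions, we may assume that no such $\mathcal T$ exists.

*Step 2: Using unit growth.* Let $n_0<\dots<n_{r-1}$ be the active steps. Put $C_j:=B_{n_j}$, and let $u_j$ be the state after $j$ active steps. If $\sigma(n_j)\le n_{j-2}$, then monotonicity of $\sigma$ gives $\sigma(n_{j-1})\le n_{j-2}$, and $n_{j-2},n_{j-1},n_j$ overlap pairwise. Step 1 excludes this, so step $n_j$ reads either $u_{j-1}$ or $u_j$.

In the second case $\sigma(n_j)>n_{j-1}$. Then the recursion restarts from $u_j$, and $\mathcal E$ splits into the corresponding two parts. It therefore suffices to treat

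$$u_{j+1}=u_j+C_ju_{j-1}\quad(0\le j<r),\qquad u_{-1}=u_0\neq0,$$

for which $\mathcal E=\sum_j\nu(C_j)+\frac12\sum_j\|C_j\|^2+\sum_{j\ge1}\|C_{j-1}\|\|C_j\|$. Both sides of the desired inequality are continuous in the $C_j$. After adding small multiples of $I$ to them in turn, we may assume that all $u_j\ne0$.

*Step 3: Unrolling into the plane.* Let $\phi_j\in[0,\pi]$ be the angle between $u_{j-1}$ and $u_j$. Put $z_j:=\|u_j\|e^{i(\phi_0+\dots+\phi_j)}$ and $z_{-1}:=z_0$. This preserves norms and inner products of consecutive points, so $|z_{j+1}-z_j|=\|u_{j+1}-u_j\|$. Decomposing $u_{j\pm1}$ along $u_j$ and its orthogonal complement gives

$$\langle u_{j+1},u_{j-1}\rangle\ge\|u_{j+1}\|\|u_{j-1}\|\cos(\phi_j+\phi_{j+1})=\operatorname{Re}(z_{j+1}\bar z_{j-1}).$$

Hence $b_j:=(z_{j+1}-z_j)/z_{j-1}$ satisfies

$$|b_j|\le\|C_j\|,\qquad\operatorname{Re}b_j\le\frac{\langle C_ju_{j-1},u_{j-1}\rangle}{\|u_{j-1}\|^2}\le\nu(C_j).$$

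*Step 4: A determinant bound.* Append $b_r=0$ if necessary, so that $r=2q$, and set $b_{-1}=0$. Eliminating the odd indices from $z_{j+1}=z_j+b_jz_{j-1}$ gives

$$z_{2j+2}=(1+b_{2j}+b_{2j+1})z_{2j}-b_{2j-1}b_{2j}z_{2j-2}.$$

Thus $z_r=z_0\det(I+J)$, where $J$ is the $q\times q$ tridiagonal matrix with $J_{jj}=b_{2j}+b_{2j+1}$ and $J_{j-1,j}=J_{j,j-1}=\sqrt{b_{2j-1}b_{2j}}$. Hadamard's inequality and $1+x\le e^x$ yield

$$|\det(I+J)|^2\le\prod_j\Big(1+2\operatorname{Re}J_{jj}+\sum_k|J_{jk}|^2\Big)\le\exp\sum_j\big(2\operatorname{Re}b_j+|b_j|^2+2|b_{j-1}b_j|\big)\le e^{2\mathcal E}.$$

Since $|z_r|=\|u_r\|$ and $|z_0|=\|u_0\|$, Lemma 1 follows. ∎

### B. Removing the noise

Assumptions 2 and 3 are in force in this subsection. The next lemma is proved in Appendix B.

**Lemma 3.** *If $\bar\delta_p<\theta<\infty$, then $\sup_n\delta(n)<\infty$ and $\sigma(n)\to\infty$. Moreover, there is a path-dependent $C$ with*

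$$\sum_{k=m}^{n-1}a(k)(\delta(k)+a(k))^p\le C+\theta\,(t(n)-t(m))\qquad\text{for all }m\le n.\tag{8}$$

Define $w_0:=0$, $w_{n+1}:=e^{-a(n)}w_n+a(n)M_{n+1}$ and $y_n:=x_n-w_n$.

**Lemma 4.** *Almost surely $\|w_n\|=o(S_n)$. On such a sample path, suppose that there are $C,\eta>0$ and vectors $u_k$ with $\|u_k\|\le R+o(S_k)$ such that, for all $N$,*

$$\|y_N\|\le Ce^{-\eta t(N)}\|y_0\|+C\sum_{k<N}e^{-\eta(t(N)-t(k+1))}a(k)\|u_k\|.\tag{9}$$

*Then $(x_n)$ is bounded. If $R=0$, then $x_n\to0$.*

*Proof.* The martingale $\sum_ka(k)M_{k+1}/S_k$ is bounded in $L_2$, so it converges almost surely. Kronecker's lemma with weights $e^{t(k+1)}S_k\uparrow\infty$ gives $w_{n+1}/S_n\to0$.

The coefficients of the $\|u_k\|$ in (9) have a sum that is bounded in $N$, and each of them tends to zero as $N\to\infty$. Since $S_k$ is nondecreasing, it follows that $\|x_N\|\le C'R+o(S_N)$. If $S_N\to\infty$, this fails at the infinitely many $N$ with $\|x_N\|=S_N-1$. Hence $S_N$ is bounded and $\limsup\|x_N\|\le C'R$. ∎

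To verify (9), we use variation of constants. The solution of

$$y_{n+1}=y_n+a(n)\big[H_ny_{\sigma(n)}+u_n\big]\tag{10}$$

is $y_N=\Phi(N,0)y_0+\sum_{k<N}\Phi(N,k+1)a(k)u_k$. Here $\Phi(n,m)=0$ for $n<m$, $\Phi(m,m)=I$, and $\Phi(\cdot,m)$ obeys the homogeneous recursion from time $m$ on.

Suppose that Lemma 3 applies, and let $m':=\min\{n:\sigma(n)\ge m\}$. Then $\Phi(n,m)=I$ for $m\le n\le m'$, and $t(m')-t(m)\le\sup\delta+\sup a$. From time $m'$ on, $\Phi(\cdot,m)$ solves the homogeneous recursion *restarted* at $m'$, with time stamps $\max(\sigma(n),m')$. These are nondecreasing, and their ages are at most the original ones. Consequently, (9) follows from a bound

$$\|\Phi(N,m)\|\le Ce^{-\eta(t(N)-t(m'))}\qquad\text{for all }m\text{ and all }N\ge m'.\tag{11}$$

### C. Stability Theorem

For $x\ne0$ and $v=h(x)$, let

$$H(x):=\frac{\langle v,x\rangle I+vx^\top-xv^\top}{\|x\|^2}.\tag{12}$$

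This is a multiple of $I$ plus a skew-symmetric matrix of norm $\|v_\perp\|/\|x\|$, where $v_\perp$ is the component of $v$ orthogonal to $x$. Therefore

$$H(x)x=v,\qquad\|H(x)\|=\|v\|/\|x\|,\qquad\nu(H(x))=\langle v,x\rangle/\|x\|^2.$$

*Proof of Theorem 1 and Corollary 1.* Fix a path with $\bar\delta_1<\mu/L^2$ and $\|w_n\|=o(S_n)$. Choose $\mu'<\mu$, $L'>L$ and $\theta$ with $\bar\delta_1<\theta<\mu'/L'^2$. Define $H$ by (12) outside a large ball and by $-\mu'I$ inside it. By Assumption 1,

$$h(x)=H(x)x+r(x),\qquad\|H(x)\|\le L',\qquad\nu(H(x))\le-\mu',\qquad\|r(x)\|\le R\tag{13}$$

for some finite $R$. Under (3), translate $x^*$ to $0$, which preserves Assumption 2 up to its constant. Then (12) can be used for all $x\ne0$, and $R=0$.

Now $y_n$ satisfies (10) with $H_n=H(x_{\sigma(n)})$ and

$$u_n=r(x_{\sigma(n)})+H_nw_{\sigma(n)}+\frac{1-e^{-a(n)}}{a(n)}w_n .$$

Since $\sigma(n)\to\infty$, we have $\|u_n\|\le R+o(S_n)$. Lemma 1, applied to the restarted recursion, gives

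$$\log\|\Phi(N,m)\|\le\sum_{n=m'}^{N-1}a(n)\big[-\mu'+L'^2(\delta(n)+a(n))\big].$$

By (8), this yields (11) with $\eta=\mu'-L'^2\theta>0$. Lemma 4 completes the proof. ∎

*Proof of Theorem 2(a).* Translate $x^*$ to $0$, define $H$ by (12) with $H(0)=-\mu I$, and apply Lemma 1 with $B_n=aH(x_{\sigma(n)})$. ∎

### D. Linear drifts and sharpness

*Proof of Theorem 3.* From $\log(1+x)\le x$ we obtain

$$g_\lambda(\gamma)\le\tfrac12\gamma^2|\lambda|^2,\tag{14}$$

with equality at $\gamma_0:=2\operatorname{Re}\lambda/|\lambda|^2$. Thus $\kappa_1(\lambda)=|\lambda|^2$, which gives the formula for $\theta_1$. It also follows that the supremum defining $\kappa_p$ may be restricted to $\gamma\ge\gamma_0$, where $|1-\gamma\lambda|\ge1$. On that range $g_\lambda(\gamma)/\gamma^{1+p}$ is positive and jointly continuous, and it tends to $0$ as $\gamma\to\infty$, locally uniformly in $\lambda$. Hence $\kappa_p$ is positive, finite and continuous.

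(a) Take $x^*=0$ and $\bar\delta_p<\theta<\theta_p(A)$. Then (10) holds with $H_n=-A$ and $\|u_n\|=o(S_n)$. Surround the eigenvalues of $A$ by small circles on which $\operatorname{Re}z-\theta\kappa_p(z)\ge\eta>0$.

We have $\Phi(N,m)=P(A)$, where $P$ is the polynomial of Lemma 2 for the restarted recursion. By definition of $\kappa_p$,

$$\log|1-\gamma z|\le-\gamma\operatorname{Re}z+\frac{\kappa_p(z)}{1+p}\gamma^{1+p}.$$

Summing over the effective stepsizes and using (5) and (8), we get on the circles

$$\log|P(z)|\le\sum_{n=m'}^{N-1}a(n)\big[-\operatorname{Re}z+\kappa_p(z)(\delta(n)+a(n))^p\big]\le C-\eta\,(t(N)-t(m')).$$

Cauchy's formula gives (11), and Lemma 4 applies with $R=0$.

(b) Let $\lambda$ attain the minimum in $\theta_p(A)$. Choose $\gamma>\gamma_0$ with $\gamma^{1+p}\operatorname{Re}\lambda<(1+p)\,\theta\,g_\lambda(\gamma)$. For $f>0$ slightly below $\log|1-\gamma\lambda|/\operatorname{Re}\lambda$, we then have

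$$|1-\gamma\lambda|\,e^{-f\operatorname{Re}\lambda}>1,\qquad\frac{\gamma^{1+p}}{(1+p)(\gamma+f)}<\theta.\tag{15}$$

Set $\sigma(n)=0$ for $n<n_0$. Afterwards, alternate two kinds of blocks:

- In a *holding* block, $\sigma(n)$ is the first index of the block. It ends when its accumulated stepsize first reaches $\gamma$.
- In a *fresh* block, $\sigma(n)=n$. It ends when its accumulated stepsize first reaches $f$.

Since $a(n)\to0$, the value of $\bar\delta_p$ is the fraction in (15). Each pair of blocks multiplies $P_n(\lambda)$ by a factor that tends to $(1-\gamma\lambda)e^{-f\lambda}$. For large $n_0$, all these factors have modulus at least some fixed number above $1$, and $P_{n_0}(\lambda)=1-t(n_0)\lambda\ne0$. Thus $\|P_n(A)\|\ge|P_n(\lambda)|$ is unbounded. The vectors $x_0-x^*$ with bounded orbit therefore form a proper subspace. ∎

*Proof of Theorem 2(b).* Let $\gamma_i$ be the effective stepsizes at time $N$, so that $\sum_i\gamma_i=aN$. The identity for $\sum_i\gamma_i^2$ alone does not suffice, because a few very large $\gamma_i$ could account for it. To exclude this, we estimate

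$$F_N(s):=\frac{\log P_N(-s)}{sN}=\frac1{sN}\sum_i\log(1+s\gamma_i)$$

from both sides. By (6),

$$\liminf_NF_N(s)\ge\sum_j\frac{\pi(j)}s\log\Big(1+\frac{sa}{1+saj}\Big),\tag{16}$$

and the right side tends to $a$ as $s\downarrow0$.

For an integer $b$, the process $\tau_b:=\min(\tau,b)$ is an AoIP. Let $Z_n$ be its polynomials evaluated at $-s$. They increase in $n$, so induction gives $P_n(-s)\le Z_n$. Applying (6) to $\tau_b$ yields

$$\frac{Z_{n+1}}{Z_n}=1+sa\frac{Z_{n-\tau_b(n)}}{Z_n}\le1+sa\Big(1+\frac{sa}{1+sab}\Big)^{-\tau_b(n)}.$$

Take logarithms and expand in $s$. With $\bar\pi_b:=\sum_j\pi(j)\min(j,b)$,

$$\limsup_NF_N(s)\le a-sa^2(\bar\pi_b+\tfrac12)+O(s^2),\tag{17}$$

where the implied constant depends only on $a$ and $b$.

Choose $b$ and $\eta>0$ with $a(\bar\pi_b+\frac12)>c+3\eta$. By (17) and (16), we can fix first $s$ and then $s'\in(0,s)$ such that, for all large $N$,

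$$F_N(s)\le a-sa(c+2\eta),\qquad F_N(s')\ge a-sa\eta.$$

Then the function

$$\chi(\gamma):=\frac1s\Big[\frac{\log(1+s'\gamma)}{s'}-\frac{\log(1+s\gamma)}s\Big]$$

satisfies $\sum_i\chi(\gamma_i)\ge(c+\eta)aN$. We also have $\chi(\gamma)\le\gamma^2/2$ for all $\gamma\ge0$, and there is $\Gamma\ge2c$ with $\chi(\gamma)\le c\gamma$ for $\gamma>\Gamma$. Therefore

$$\sum_{\gamma_i\le\Gamma}\big(\tfrac12\gamma_i^2-c\gamma_i\big)\ge\sum_i\big(\chi(\gamma_i)-c\gamma_i\big)\ge\eta aN.\tag{18}$$

Take $\varepsilon>0$ with $\varepsilon^2\Gamma^2\le\frac12$ and $\varepsilon^2\Gamma^3\le\eta$. Let $h(x)=-\lambda x$ on $\mathbb C$, where $|\lambda|=\varepsilon$ and $\operatorname{Re}\lambda=c\varepsilon^2$. Then $\mu/L^2=c$, and $\lambda$ depends only on $a$, $c$ and $\pi$.

We have $|1-\gamma\lambda|^2=1+v$ with $v=\varepsilon^2\gamma(\gamma-2c)$. For $\gamma>\Gamma$, this is at least $1$. For $\gamma\le\Gamma$, we have $|v|\le\frac12$, so $\log(1+v)\ge v-v^2\ge v-\varepsilon^4\Gamma^3\gamma$. With (18), this gives $\log|P_N(\lambda)|\ge\frac12\varepsilon^2\eta aN$ for all large $N$. Since $x_N=P_N(\lambda)x_0$, the claim follows. ∎

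### E. Pairwise different ages

We use a Lyapunov functional with weighted past increments, a standard device (see, e.g., [11]). Here the weight of an increment depends on how long it remains unseen.

*Proof of Theorem 4(a).* Fix a path as in Section III-C and take (13) with $\bar\delta_1<\mu'/(9DL'^2)$. Put

$$v_n:=y_{n+1}-y_n,\qquad V_n:=\sum_{k=\sigma(n)}^{n-1}\|v_k\|,\qquad\ell_n:=\sqrt DL'a(n),\qquad\alpha_n:=\mu'a(n)\le\ell_n .$$

The argument of each $h^i$ in (4) is within $V_n+o(S_n)$ of $y_n$. Hence $v_n=a(n)[H(y_n)y_n+e_n+u_n]$ with $\|e_n\|\le\sqrt DL'V_n$ and $\|u_n\|\le R+o(S_n)$. It follows that

$$\begin{aligned}\|y_{n+1}\|&\le(1-\alpha_n+\tfrac12\ell_n^2)\|y_n\|+\ell_nV_n+a(n)\|u_n\|,\\ \|v_n\|&\le\ell_n\|y_n\|+\ell_nV_n+a(n)\|u_n\|.\end{aligned}$$

Fix $N$ and let $\psi(f):=\min(3f,1)$. For $k<n\le N$, define

$$f_{k,n}:=\sum_{j=n}^{N-1}\ell_j\mathbf 1\{\sigma(j)\le k\},\qquad f_k:=f_{k,k+1},\qquad W_n:=\|y_n\|+\sum_{k<n}\psi(f_{k,n})\|v_k\|.$$

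Then $W_0=\|y_0\|$ and $W_N=\|y_N\|$. Let $n<N$. By unit growth, $f_{k,n}=0$ for $k<\sigma(n)$. For $\sigma(n)\le k<n$, we have $f_{k,n+1}=f_{k,n}-\ell_n\le f_n$. Consequently,

$$W_{n+1}\le\big(1-\alpha_n+\tfrac12\ell_n^2+3\ell_nf_n\big)\|y_n\|+\sum_{k=\sigma(n)}^{n-1}\big[2\ell_n+\psi(f_{k,n}-\ell_n)\big]\|v_k\|+2a(n)\|u_n\|.$$

Set $\rho_n:=1-\alpha_n+9\ell_n(f_n+\ell_n)>0$. Each square bracket is at most $\rho_n\psi(f_{k,n})$:

- If $f_{k,n}\le\frac13$, the bracket equals $\psi(f_{k,n})-\ell_n\le(1-\alpha_n)\psi(f_{k,n})$.
- Otherwise $\psi(f_{k,n})=1$ and $f_n+\ell_n>\frac13$, so $\rho_n\ge1+2\ell_n$.

Thus $W_{n+1}\le\rho_nW_n+2a(n)\|u_n\|$. Exchanging the order of summation gives

$$\sum_{n=m}^{N-1}\ell_nf_n\le DL'^2\sum_{j=m}^{N-1}a(j)\delta(j).$$

By (8), $\prod_{n=m}^{N-1}\rho_n\le Ce^{-\eta(t(N)-t(m))}$, with $C$ and $\eta>0$ independent of $m$ and $N$. This proves (9), and Lemma 4 applies. ∎

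Part (b) is proved in Appendix B.

## IV. Application I: Gradient-Based Optimization

Let $F(x)=\frac12x^\top Ax-b^\top x$, where $A$ is symmetric positive definite with largest eigenvalue $L$. Consider

$$x_{n+1}=x_n-a\nabla F(x_{n-\tau(n)}).\tag{19}$$

**Corollary 2.** *For every AoIP with $aL(2\bar\tau+1)<2$, iteration (19) converges geometrically to the minimizer. If $q=2\bar\tau+1$ is an integer and $aLq\ge2$, convergence fails for some AoIP with this average age and some $x_0$.*

*Proof.* Apply Theorem 2(a) on each eigenspace, where $\mu$ and $L$ both equal the eigenvalue. Conversely, $\tau(n)=n\bmod q$ has average $(q-1)/2$, and each period multiplies the error by $I-qaA$. ∎

For quadratics and AoIPs, the maximal delay in the condition of [11] can thus be replaced by the average age, with no change in the constant.

For decaying stepsizes and noisy gradients, Theorem 3 gives the critical moments $\theta_p(A)=L^{-p}/\kappa_p(1)$. For instance, $\theta_1=1/L$ and $\theta_{1/2}\approx0.91/\sqrt L$.

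**Example 1 (Unit growth is needed).** Let $F(x)=x^2/2$ and take any $a\in(0,1)$. Fix an integer $Q$ with $a(aQ-1)>1$, and repeat the following cycle:

1. $r$ undelayed steps,
2. one step with delay $r$,
3. $Q$ steps with delays $0,1,\dots,Q-1$.

Each cycle multiplies the iterate by $((1-a)^r-a)(1-aQ)$, which exceeds $1$ for large $r$. The average delay is $(r+\binom Q2)/(r+Q+1)$, which tends to $1$ as $r\to\infty$. In contrast, every AoIP with $\bar\tau\le2$ gives convergence for all $a<2/5$.

## V. Application II: Iterations with Momentum

In [2], momentum is analyzed as a form of age. A related analogy appears in [20], and momentum under a fixed delay is studied in [21]. Effective stepsizes quantify the relation between the two. For $\beta\in(0,1)$ and an AoIP, consider

$$m_n=\beta m_{n-1}-(1-\beta)Ax_{n-\tau(n)},\qquad x_{n+1}=x_n+am_n,\qquad m_{-1}=0.\tag{20}$$

**Theorem 5.** *Let $q:=1+2\bar\tau+2\beta/(1-\beta)<\infty$. If $I-qaA$ has spectral radius below $1$, then (20) converges to $0$ geometrically. For each age $\tau(n)=\min(n,k)$, this statement is false with any $q'\in(0,q)$ in place of $q$.*

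*Proof.* We have $x_n=P_n(A)x_0$, where $P_n$ satisfies (21) of Appendix B with $T_{nk}=a(1-\beta^{n-k})$ for $k<n$. By (22), $P_N(z)=\det(I-zG^\beta)$ with

$$G^\beta_{nk}=a\big(\beta^{(\sigma(n)-k)_+}-\beta^{N-k}\big).$$

This matrix factors as $G^\beta=GE$. Here $G$ is the totally nonnegative matrix from the proof of Lemma 2, and $E_{jk}=(1-\beta)\beta^{j-k}\mathbf 1\{k\le j\}$. The matrix $E$ is a triangular all-ones matrix with positively scaled rows and columns. So $G^\beta$ is totally nonnegative, and its eigenvalues $\gamma_i$ are nonnegative. Taking the traces of $G^\beta$ and its square gives

$$\sum_i\gamma_i\ge aN-\frac{a\beta}{1-\beta},\qquad\sum_i\gamma_i^2\le a^2\sum_{n<N}\Big(1+2\tau(n)+\frac{2\beta}{1-\beta}\Big).$$

By (14), locally uniformly in $\operatorname{Re}z>0$,

$$\frac1N\log|P_N(z)|\le-a\operatorname{Re}z+\tfrac12qa^2|z|^2+o(1).$$

The main term is negative exactly when $|1-qaz|<1$. Cauchy's formula proves the first claim.

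For the second claim, let $A$ be multiplication by $\lambda\ne0$ on $\mathbb C$, and let $x_0=1$. Then (20) gives

$$\sum_{n\ge0}(1-x_n)w^n=\frac{a(1-\beta)\lambda w}{(1-w)\big[(1-w)(1-\beta w)+a(1-\beta)\lambda w^{k+1}\big]}.$$

With $w=e^{-\zeta}$, the bracket vanishes when $\zeta+\frac q2\zeta^2+O(\zeta^3)=-a\lambda$. For small $\lambda$, it therefore has a zero at $\zeta=-a\lambda-\frac q2a^2\lambda^2+O(|\lambda|^3)$.

Take $q''\in(q',q)$, $|\lambda|=\varepsilon$ and $\operatorname{Re}\lambda=q''a\varepsilon^2/2$. Then $|1-q'a\lambda|<1$, while $\operatorname{Re}\zeta=\frac12(q-q'')a^2\varepsilon^2+O(\varepsilon^3)>0$ for small $\varepsilon$. The generating function has a pole inside the unit disc, so $(x_n)$ is unbounded. ∎

## Appendix A: Background

**Total nonnegativity** [19]. A matrix is *totally nonnegative* if all its minors are nonnegative. Triangular all-ones matrices have this property. It is preserved by products, by positive scaling of rows and columns, and by selecting rows in nondecreasing order, with repetitions allowed. All eigenvalues of a square totally nonnegative matrix are real and nonnegative.

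**Kronecker's lemma.** If $\sum_k\xi_k$ converges and $0<b_k\uparrow\infty$, then $b_n^{-1}\sum_{k\le n}b_k\xi_k\to0$.

**Cauchy's formula.** Let $\mathcal C$ be a union of small disjoint circles around the eigenvalues of $A$. Every polynomial $P$ satisfies $P(A)=\frac1{2\pi i}\oint_{\mathcal C}P(z)(zI-A)^{-1}dz$. Hence $\|P(A)\|\le C\max_{\mathcal C}|P|$, with $C$ independent of $P$.

## Appendix B: Missing Proofs

*Proof of Lemma 2.* More generally, let $T_{nk}=0$ for $k\ge n$, and suppose that

$$P_n(z)=1-z\sum_{k<n}T_{nk}P_{\sigma(k)}(z).\tag{21}$$

The matrix $V=(T_{\sigma(n),k})_{n,k<N}$ is strictly lower triangular, and $(P_{\sigma(n)}(z))_{n<N}=(I+zV)^{-1}\mathbf 1$. With $v=(T_{Nk})_{k<N}$, the rank-one determinant formula gives

$$P_N(z)=1-zv^\top(I+zV)^{-1}\mathbf 1=\det(I-zG),\qquad G_{nk}:=T_{Nk}-T_{\sigma(n),k}.\tag{22}$$

In Lemma 2 we have $T_{nk}=a(k)$ for $k<n$, so $G_{nk}=a(k)\mathbf 1\{k\ge\sigma(n)\}$. Because $\sigma$ is nondecreasing, $G$ is totally nonnegative. Its eigenvalues are the required $\gamma_i$. The identities

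$$\operatorname{tr}G=t(N),\qquad\operatorname{tr}G^2=\sum_{n<N}a(n)(a(n)+2\delta(n))$$

give their sum and the case $p=1$ of (5).

The sequence $Z_n:=P_n(-s)$ is positive and increasing. Hence

$$Z_n=Z_{\sigma(n)}+s\sum_{k=\sigma(n)}^{n-1}a(k)Z_{\sigma(k)}\le(1+s\delta(n))Z_{\sigma(n)},$$

which proves (6). Let $\varphi(u):=u-\log(1+u)$. Summing the logarithms of (6) and using $\sum_i\gamma_i=t(N)$ yields

$$\sum_i\varphi(s\gamma_i)\le\sum_{n<N}\big[\varphi(s\delta(n)+sa(n))-\varphi(s\delta(n))\big].$$

For $0<p<1$, we have $\int_0^\infty\varphi(su)s^{-2-p}ds=c_pu^{1+p}$ with $0<c_p<\infty$. Integrating the last inequality against $s^{-2-p}$ gives (5). ∎

*Proof of Lemma 3.* Inequality (8) follows from Definition 2, from $(\delta+a)^p\le\delta^p+a^p$, and from $a(k)\to0$. For $\sigma(n)\le k<n$, unit growth gives $\delta(k)\ge t(k)-t(\sigma(n))$. Applying (8) with $m=\sigma(n)$,

$$\frac{\delta(n)^{1+p}}{1+p}=\int_0^{\delta(n)}u^p\,du\le\sum_{k=\sigma(n)}^{n-1}a(k)(\delta(k)+a(k))^p\le C+\theta\delta(n).$$

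So $\delta(n)$ is bounded, and $t(\sigma(n))=t(n)-\delta(n)\to\infty$. ∎

*Proof of Theorem 4(b).* Let $Q_{ij}$ be the Legendre symbol of $i-j$ modulo $D$. This matrix is skew-symmetric and satisfies $QQ^\top=DI-\mathbf 1\mathbf 1^\top$, and each row has $(D-1)/2$ entries of each sign [22]. Put

$$\omega:=\sqrt{L^2-\mu^2},\qquad h(x):=-\Big(\mu I+\frac\omega{\sqrt D}Q\Big)x,\qquad\Lambda:=\frac{\omega(D-1)}{2\sqrt D}.$$

Then $h$ is $L$-Lipschitz and satisfies (3). Take $D\ge50$ so large that $\Lambda\ge4\mu$. Give a common age $\tau$ to the pairs with $Q_{ij}=1$, and age $0$ to all others. On vectors $x_n=\xi_n\mathbf 1$, iteration (4) becomes

$$\xi_{n+1}=\xi_n+a(n)\big[-\mu\xi_n+\Lambda(\xi_n-\xi_{\sigma(n)})\big].\tag{23}$$

Let $r:=3/\Lambda$, and let $\xi(t)$ solve

$$\dot\xi(t)=-\mu\xi(t)+\Lambda\big[\xi(t)-\xi((t-r)_+)\big],\qquad\xi(0)=1.\tag{24}$$

The Laplace transform of $1-\xi$ is $\mu/\big(z[z+\mu-\Lambda(1-e^{-rz})]\big)$. The bracket is positive at $z=\Lambda$. It is negative at $z=\Lambda/2$, because $1-e^{-3/2}>\frac34$. So the transform has a pole to the right of $\Lambda/2$, and there is $T>0$ with $|\xi(T)|>e^{\Lambda T/2}$.

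Let all agents use $x_0=\mathbf 1$ until a large time $n_0$, so that $\xi_{n_0}=1-\mu t(n_0)\ne0$. Then use the ages above, alternating two kinds of blocks as in the proof of Theorem 3(b):

- A *stale* block has target length $T$. If it starts at $m$, set $\sigma(n)=\min\{k\ge m:t(k)\ge t(n)-r\}$, so that $\delta(n)\le r$.
- A *fresh* block has target length $T'=\Lambda T/(2\mu)$, and $\sigma(n)=n$.

On a stale block, (23) is an Euler scheme for (24) whose mesh and time-stamp errors are at most $\sup_{n\ge n_0}a(n)$. By the discrete Gronwall inequality, its multiplier tends to $\xi(T)$ as $n_0\to\infty$, uniformly over the blocks. The multiplier of a fresh block tends to $e^{-\Lambda T/2}$. Hence $(\xi_n)$ is unbounded if $n_0$ is large. Finally,

$$\bar\delta_1\le\frac{rT}{T'}=\frac{6\mu}{\Lambda^2}=\frac{24D\mu}{(D-1)^2\omega^2}\le\frac{25\mu}{D\omega^2}.\qquad∎$$
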